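# Minimax Optimal Causal Inference for Nonlinear Outcome Models with Possibly Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Guo (2020) introduced a semi-parametric outcome model in which an unknown minority of the instruments may be invalid. With one confounding index and two derivatives, they estimate its average structural function at the rate $n^{-1/3}$, given a root-$n$ estimate of the index space. We show that when the outcome link and the confounder density each have two derivatives, the minimax rate is $n^{-2/5}\log n$, including the logarithm. Thus the confounding index costs a logarithm rather than a dimension. Under an overlap condition on the instruments, the rate is attained from the majority rule without estimating the index space. We construct uniformly valid confidence intervals and simultaneous bands of the same width, also for the conditional average treatment effect. We obtain matching bounds for higher smoothness and several confounding indices as well.

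## 1 Introduction

An observational estimate of a causal effect is biased when the exposure and the outcome share an unrecorded cause. An instrumental variable (IV) can remove this bias provided that, given the covariates,

(A1) it moves the exposure;

(A2) it reaches the outcome only through the exposure;

(A3) it carries no information about the unmeasured confounder.

An analyst with several candidate IVs seldom knows which of them obey (A2) and (A3). In linear models this does not change the rate of convergence, as long as most candidates are valid. In semi-parametric outcome models, the available theory gives $n^{-1/3}$ in place of the one-dimensional rate $n^{-2/5}$. We ask whether this polynomial loss is necessary.

### 1.1 Existing works

With valid IVs, Blundell and Powell (2004) and Rothe (2009) treated semi-parametric binary outcomes by control functions. The average structural function is then a partial mean, whose theory is due to Newey (1994), Mammen et al. (2012) and Lee (2018).

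In linear models with invalid IVs, Kang et al. (2016) and Bowden et al. (2016) used the majority rule, and Guo et al. (2018) used the plurality rule. Later work addresses selection errors (Guo, 2023; Burman et al., 2026) and multiple treatments (Mei et al., 2026). For nonlinear responses, Hartford et al. (2021) aggregate single-IV estimators by their mode, and Luo et al. (2024) screen and combine IVs by dimension reduction.

The closest work is Li and Guo (2020), henceforth LG, whose model and estimand we adopt. Their Theorem 4.1 concerns binary outcomes and one confounding index. Given a root-$n$ estimator of the index matrix, it bounds the error by $(nh^2)^{-1/2}+h^2$ for a bandwidth $h$, and gives a normal limit when the first term dominates. The bound is at best $n^{-1/3}$. We know of no faster rate in this model.

We also draw on three lines of nonparametric theory.

- *Mixed smoothness.* Bounded mixed derivatives give nearly one-dimensional rates in known coordinates (Smolyak, 1963; Lin, 2000; Neumann, 2000). Finite mixtures of product densities have similar rates (Vandermeulen and Ledent, 2021; Chhor et al., 2024).
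- *Unknown directions.* These cost a logarithm at a point (Lepski and Serdyukova, 2014; Serdyukova, 2026), and our lower bound borrows the device of tilting a perturbation from these papers. Lepski and Rebelles (2020) treat a bivariate density that is a single product after an unknown rotation. Composing the kernels of two candidate structures is an idea of Goldenshluger and Lepski (2008).
- *Minimax linear weights.* We choose weights in the manner of Donoho (1994) and Armstrong and Kolesár (2018), and analyze them through inverse density weights as in Hirshberg and Wager (2021). Our min–max combination of pairwise estimators is taken from Juditsky and Nemirovski (2018); see also Cai and Low (2004).

### 1.2 Our results and contributions

Let $k$ be the number of confounding indices and $s$ the number of derivatives, with $2s>k+2$. Define
$$
r_n=\begin{cases} n^{-s/(2s+1)}\log n, & k=1,\\[2pt] (\log n/n)^{s/(2s+k)}, & k\ge 2.\end{cases}\tag{1}
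$$
LG consider $k=1$ and $s=2$, where $r_n=n^{-2/5}\log n$.

First, we estimate the causal estimands at the rate $r_n$. Its exponent is that of a $k$-dimensional problem, although the model has $k+1$ indices. The exposure index and the confounding indices enter through different factors of one integral, so smoothness of each factor yields mixed smoothness of the regression function. The difficulty is that the coordinates in which this holds are unknown, oblique and possibly unidentified. Our main technical tool is a kernel that is accurate in two arbitrary coordinate systems at once.

Second, we give a version that needs no preliminary index estimator. It dispenses with the linearity, rank and eigenvalue conditions of sliced inverse regression. Both versions allow binary or continuous outcomes and give confidence bands of width $O(r_n)$.

Third, we prove that $r_n$ is optimal for estimation and for confidence intervals. We also show that no estimator is uniformly asymptotically normal at this rate.

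Our smoothness condition is stronger than the one in LG's theorem, although for $s=2$ it follows from second-order conditions on the two ingredients of the model. Remark 4.2 shows that some strengthening is necessary to beat $n^{-1/3}$. The contribution is theoretical: the procedure searches a large grid, and we do not claim that it is practical as it stands.

### 1.3 Organization of the rest of the paper

Section 2 states the model and the smoothness condition. Section 3 describes the procedure, and Section 4 gives the upper and lower bounds. Proofs are in the appendices.

## 2 Nonlinear outcome models and smoothness conditions

### 2.1 Review of the model with possibly invalid IVs

We observe i.i.d. triples $(y_i,d_i,w_i)$, $1\le i\le n$, with outcome $y_i\in\mathbb R$, exposure $d_i\in\mathbb R$ and $w_i\in\mathbb R^p$. The first $p_z$ entries of $w_i$ are candidate IVs, the others are covariates, and $p$ is fixed. With an unmeasured confounder $u_i$, the model of LG is
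$$
\mathbb E[y_i^{(d)}\mid w_i=w,u_i=u]=q(d\beta+w^\top\kappa,u),\qquad d_i=w_i^\top\gamma+v_i,\quad \mathbb E[w_iv_i]=0 .
$$
The link $q$ is unknown, $y_i=y_i^{(d_i)}$, and the potential outcomes are independent of $d_i$ given $(w_i,u_i)$. The next two conditions are also theirs.

**Condition 2.1** (Dimension reduction). For some $\eta\in\mathbb R^{p\times k}$ with $1\le k<p$, the density of $u_i$ given $(w_i,v_i)$ has the form $f_u(\cdot\mid\eta^\top w_i,v_i)$.

We allow zero or dependent columns in $\eta$. Let $\mathcal S=\{j\le p_z:\gamma_j\neq0\}$ be the relevant IVs and $\mathcal V=\{j\in\mathcal S:\kappa_j=0,\ \eta_{j,\cdot}=0\}$ the valid ones.

**Condition 2.2** (Majority rule). $|\mathcal V|>|\mathcal S|/2$.

Write $\xi_i=(d_i,w_i^\top)^\top$, and let $\xi_0=(d,w^\top)^\top$ be the evaluation point. Under Condition 2.1, $\mathbb E[y_i\mid\xi_i]=g^*(B^{*\top}\xi_i,v_i)$, where
$$
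g^*(a,b,v)=\int q(a,u)f_u(u\mid b,v)\,du,\qquad B^*=\begin{pmatrix}\beta&0\\ \kappa&\eta\end{pmatrix}.\tag{2}
$$
We scale the indices so that all entries of $B^*$ lie in $[-1,1]$. The estimand is LG's average structural function
$$
\phi^*(d,w)=\mathbb E\,g^*(B^{*\top}\xi_0,v_i).
$$
When $v_i$ is independent of $w_i$, the difference $\phi^*(d,w)-\phi^*(d',w)$ is the conditional average treatment effect $\mathrm{CATE}(d,d'\mid w)$.

### 2.2 Mixed smoothness induced by the model

For an integer $s$, let $\mathcal G$ be the set of $s$ times continuously differentiable functions $g(a,b,v)$ on $\mathbb R\times\mathbb R^k\times\mathbb R$ whose derivatives
$$
\partial_a^r\,\partial_{(b,v)}^\nu\, g,\qquad 0\le r\le s,\quad 0\le|\nu|\le s,
$$
all exist, are continuous and are bounded by $L$ in absolute value.

**Condition 2.3** (Mixed smoothness). $g^*\in\mathcal G$ and $2s>k+2$.

Derivatives of total order $2s$ appear here, but $s$ derivatives of each factor in (2) are enough to produce them.

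**Proposition 2.1.** *Suppose that $q(\cdot,u)$ is $s$ times continuously differentiable for every $u$, with $|\partial_a^rq|\le L_1$ for $0\le r\le s$. Suppose that $(b,v)\mapsto f_u(\cdot\mid b,v)$ is $s$ times continuously differentiable as a map into $L^1(\mathbb R)$, with $\int|\partial^\nu_{(b,v)} f_u|\,du\le L_2$ for $|\nu|\le s$. Then $g^*\in\mathcal G$ with $L=L_1L_2$.*

For example, let $u_i$ be conditionally normal with mean $\mu(b,v)$ and standard deviation $\varsigma(b,v)$ bounded away from zero. Let $\mu$ and $\varsigma$ have bounded continuous derivatives of orders $1,\dots,s$. The proposition then covers every link with bounded continuous derivatives up to order $s$ in $a$, including the mixed-logistic link. LG propose location-scale conditions of this kind to verify their own smoothness assumption.

The probit link $q(a,u)=\mathbf 1(a+u>0)$ is not smooth. It nevertheless gives $g^*=\Phi((a+\mu)/\varsigma)$, which lies in $\mathcal G$ for some $L$ by the chain rule.

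## 3 Methodology

The inputs are $k$, $s$, $L$, a level $\alpha$ and a noise bound $\sigma$, which is $1/2$ for binary outcomes. No bandwidth is required.

### 3.1 Step 1: candidate index matrices

Let $\hat\gamma$ be the least squares estimate of $\gamma$. Put $\hat v_i=d_i-w_i^\top\hat\gamma$ and $\widehat{\mathcal S}=\{j\le p_z:|\hat\gamma_j|\ge\log n/\sqrt n\}$. Let $\mathcal B_n$ be the set of $(p+1)\times(k+1)$ matrices with entries in $n^{-1}\mathbb Z\cap[-1,1]$, with rows numbered $0,\dots,p$.

The majority version of the procedure uses the candidates
$$
\widehat{\mathcal B}=\bigl\{B\in\mathcal B_n:\ |\{j\in\widehat{\mathcal S}:B_{j,\cdot}=0\}|>|\widehat{\mathcal S}|/2\bigr\}\cup\{0\}.\tag{M}
$$
If a pilot estimate of the index space is available, as in LG, let $\widehat P$ be the orthogonal projection onto it. The pilot version uses
$$
\widehat{\mathcal B}=\bigl\{B\in\mathcal B_n:\ \|(I-\widehat P)B\|_F\le2(p+1)\log n/\sqrt n\bigr\}.\tag{P}
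$$
The pilot may be computed from the same sample.

### 3.2 Step 2: a linear estimator for each pair of candidates

For weights $\omega\in\mathbb R^n$, define
$$
\widehat D_B(\omega,g)=\sum_{i=1}^n\omega_i\,g(B^\top\xi_i,\hat v_i)-\frac1n\sum_{i=1}^ng(B^\top\xi_0,\hat v_i).
$$
Set $\lambda_n=\sigma\sqrt{2\log(2|\mathcal B_n|/\alpha)}$ and $\delta_n=(\log n)^2/\sqrt n$. For $B,B'\in\mathcal B_n$, let
$$
\rho_{B,B'}=\min_{\omega\in\mathbb R^n}\Bigl\{\max_{\bar B\in\{B,B'\}}\sup_{g\in\mathcal G}|\widehat D_{\bar B}(\omega,g)|+\lambda_n\|\omega\|_2+\delta_n(1+\|\omega\|_1)\Bigr\}.\tag{3}
$$
The objective is convex, continuous and coercive. Let $\omega^{B,B'}$ be its minimizer of least Euclidean norm, and put $\widehat T_{B,B'}=\sum_i\omega_i^{B,B'}y_i$. The weights are symmetric in $(B,B')$ and depend on the data only through $\xi_1,\dots,\xi_n$.

### 3.3 Step 3: inference for the causal estimands

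Define
$$
\widehat\phi(d,w)=\min_{B\in\widehat{\mathcal B}}\ \max_{B'\in\widehat{\mathcal B}}\widehat T_{B,B'},\qquad \widehat\rho=\max_{B,B'\in\widehat{\mathcal B}}\rho_{B,B'} .
$$
The confidence interval is $\widehat\phi(d,w)\pm\widehat\rho$. The CATE is estimated by $\widehat\phi(d,w)-\widehat\phi(d',w)$.

## 4 Theoretical justifications

### 4.1 One kernel for two index matrices

For an integer $J\ge1$, put
$$
(U_J,V_J)=\begin{cases}(J2^{-sJ},\ J2^J),&k=1,\\ (2^{-sJ},\ 2^{kJ}),&k\ge2.\end{cases}
$$

**Lemma 4.1.** *Let $\tau>0$ and $1\le p_0\le p+1$, and let $\Gamma,\Gamma'\in\mathbb R^{p_0\times(k+1)}$ have Frobenius norm at most $p+1$. There is a continuous function $H$ on $\mathbb R^{p_0}$, supported in $\{\|h\|_2\le\tau\}$, such that*
$$
\|H\|_1\le CJ,\qquad \|H\|_\infty+\|H\|_2^2\le CV_J,\tag{4}
$$
*and, for both $\bar\Gamma\in\{\Gamma,\Gamma'\}$, all $g\in\mathcal G$ and all $x,v$,*
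$$
\Bigl|\int H(h)\,g(\bar\Gamma^\top(x+h),v)\,dh-g(\bar\Gamma^\top x,v)\Bigr|\le CU_J.\tag{5}
$$
*The constant $C$ depends only on $p,s,L,\tau$.*

Nothing is assumed about the ranks of the two matrices or the angles between their columns. For comparison, an ordinary kernel with bias $2^{-sJ}$ in $k+1$ indices has squared norm of order $2^{(k+1)J}$.

### 4.2 Rate of convergence and coverage

Fix positive constants $c_0,C_0,\tau$.

**Condition 4.1** (Data distribution). The entries of $w_i$ have sub-Gaussian norm at most $C_0$, and $\lambda_{\min}(\mathbb E[w_iw_i^\top])\ge c_0$. Each of $\|\gamma\|_2$, $\|\xi_0\|_2$ and $|v_i|$ is at most $C_0$. The error $\epsilon_i=y_i-\mathbb E[y_i\mid\xi_i]$ satisfies $\mathbb E[e^{x\epsilon_i}\mid\xi_i]\le e^{\sigma^2x^2/2}$ for all real $x$.

Let $P_{\mathcal L}$ be the orthogonal projection onto a nonzero subspace $\mathcal L\subset\mathbb R^{p+1}$. We say that $\mathcal L$ *has overlap* if, given $v_i$, the vector $P_{\mathcal L}\xi_i$ almost surely has a density on $\mathcal L$ that is at least $c_0$ within distance $\tau$ of $P_{\mathcal L}\xi_0$. The density need not be smooth. Let $\mathcal L_j$ be the subspace on which the coordinate of the $j$-th IV is zero.

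**Condition 4.2** (Overlap). One of the following holds, according to the version used.

(M) Condition 2.2 holds. For every $j\in\mathcal S$, we have $|\gamma_j|\ge c_0$ and $\mathcal L_j$ has overlap. In this case let $E_0$ be the whole sample space.

(P) A nonrandom subspace $\mathcal L$ contains the columns of $B^*$ and has overlap. In this case let $E_0=\{\|\widehat P-P_{\mathcal L}\|_{\rm op}\le\log n/\sqrt n\}$.

Case (P) is the setting of LG's theorem, with $\mathcal L$ the column space of $B^*$. Their Conditions 4.3(a) and (c), read with a neighborhood of fixed radius, give overlap and force $v_i$ to be bounded. Any root-$n$ estimator of a basis of $\mathcal L$ gives $\mathbb P(E_0^c)\to0$.

Case (M) needs no pilot but asks for more overlap, and in particular for continuous $w_i$. Its overlap requirement holds when $w_i$ is independent of the bounded $v_i$ and has a positive continuous density, for example a Gaussian one.

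**Theorem 4.1.** *Assume Conditions 2.1, 2.3, 4.1 and 4.2, and fix $A\ge1$. There are constants $C$ and $n_0$, depending only on $p,s,L,\sigma,c_0,C_0,\tau,A$, such that for all $n\ge n_0$ and $\alpha\in[n^{-A},1)$,*
$$
\mathbb P\Bigl(\bigl|\widehat\phi(d,w)-\phi^*(d,w)\bigr|\le\widehat\rho\le Cr_n\Bigr)\ge1-\alpha-n^{-A}-\mathbb P(E_0^c).
$$

For $k=1$, $s=2$ and $\alpha=n^{-A}$, this replaces LG's bound $n^{-1/3}$ by $n^{-2/5}\log n$, with a probability guarantee of the same form. In case (M), the guarantee is uniform over arbitrarily small violations of validity, flat links and collinear indices.

Coverage relies on the inputs $L$ and $\sigma$, but the rate does not. If they understate the truth by a fixed factor $K\ge1$, the same proof gives $|\widehat\phi-\phi^*|\le K\widehat\rho$.

**Corollary 4.1.** *Fix $\alpha\in(0,1)$. Suppose that the conditions of Theorem 4.1 hold at every point of a set $\mathcal E\subset\mathbb R^{p+1}$, with common constants and a common $E_0$. Run the procedure at level $\alpha/|\mathcal E_n|$ on a maximal $n^{-1/2}$-separated subset $\mathcal E_n\subset\mathcal E$. Extend $\widehat\phi$ to $\mathcal E$ by the nearest point of $\mathcal E_n$, and put $\bar\rho=\delta_n+\max_{\mathcal E_n}\widehat\rho$. For large $n$, with probability at least $1-\alpha-n^{-1}-\mathbb P(E_0^c)$,*
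$$
\sup_{(d,w)\in\mathcal E}|\widehat\phi(d,w)-\phi^*(d,w)|\le\bar\rho\le Cr_n .
$$
*If $v_i$ is independent of $w_i$, then on this event $\widehat\phi(d,w)-\widehat\phi(d',w)\pm2\bar\rho$ covers $\mathrm{CATE}(d,d'\mid w)$ for all $(d,w),(d',w)\in\mathcal E$.*

**Remark 4.1** (The pilot and the bandwidth in LG). For a binary outcome, the sliced inverse regression matrix $\Omega$ of LG is a multiple of one outer product, so its rank is at most one. Their Conditions 4.1 and 4.2 require rank two. Hence their Lemma 4.1 does not supply the pilot that their theorem assumes. Version (M) avoids this step. Also, their normal limit needs $h^2\ll(nh^2)^{-1/2}$. For $h=n^{-\mu}$ this means $\mu>1/6$, and we read the stated range $\mu<1/6$ as a misprint.

### 4.3 Minimax optimality

Fix $(d,w)$, a value $d'\ne d$, and a law of $\xi_i$. Suppose that some $\mathcal I\subset\{1,\dots,p\}$ has the following properties:

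- $|\mathcal I|=1$ if $k=1$, and $|\mathcal I|=k+1$ if $k\ge2$;
- $|\mathcal S\setminus\mathcal I|>|\mathcal S|/2$;
- $(d_i,w_{i,\mathcal I})$ has a bounded density.

An example is $p=p_z\ge2|\mathcal I|+1$, $\gamma=(1,\dots,1)^\top$, $w_i\sim N(0,I_p)$ and an independent $v_i$ uniform on $[-1,1]$. This law also meets the design requirements of Conditions 4.1 and 4.2(M).

Let $\mathcal P$ be the set of binary outcome models with the given law of $\xi_i$ that satisfy Conditions 2.1 and 2.2 and the hypotheses of Proposition 2.1 with $L_1=L_2=1$.

**Theorem 4.2.** *Let $\vartheta$ be either $\phi^*(d,w)$ or $\phi^*(d,w)-\phi^*(d',w)$. There are $c>0$ and $P_0\in\mathcal P$ such that the following hold.*

*(a) $\displaystyle\liminf_{n\to\infty}\ \inf_{\tilde\vartheta}\ \sup_{P\in\mathcal P}P(|\tilde\vartheta-\vartheta|\ge cr_n)\ge1/2$, where the infimum is over all estimators.*

*(b) Every interval with coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal P$ has length at least $cr_n$ with $P_0$-probability at least $1-2\alpha-o(1)$.*

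*(c) If $\tilde\sigma>0$ and the distribution function of $(\tilde\vartheta-\vartheta)/\tilde\sigma$ tends to $\Phi$ uniformly over $\mathcal P$, then there is no constant $C$ with $P_0(\tilde\sigma\le Cr_n)\to1$.*

*For $k=1$, these statements hold even if $\mathcal V$ and the column space of $B^*$ are known.*

Theorems 4.1 and 4.2 together identify $r_n$ as the minimax rate. Part (c) explains why our interval is not derived from a normal limit.

**Remark 4.2** (Ordinary smoothness). Let $\mathcal G_0$ be the larger class in which only the derivatives of total order at most $s$ are required to be continuous and bounded by $L$. For $s=2$ this is the type of condition in LG's theorem. With $\mathcal G_0$ in place of $\mathcal G$, Theorem 4.1 and Corollary 4.1 hold with the rate $(\log n/n)^{s/(2s+k+1)}$. Thus version (M) recovers LG's rate up to a logarithm without any pilot. Conversely, for $k=1$ no estimator improves on $n^{-s/(2s+2)}$ over the models with $g^*\in\mathcal G_0$ and $L\ge1$. Both claims are proved in Appendix C.1.

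## A Proofs of Proposition 2.1 and Lemma 4.1

*Proof of Proposition 2.1.* Integration against $\partial_a^rq(a,\cdot)$ is a bounded linear functional on $L^1$, so it commutes with differentiation in $(b,v)$. Dominated convergence permits differentiation in $a$. Hence, in any order of differentiation,
$$
\partial_a^r\partial^\nu_{(b,v)}g^*=\int\partial_a^rq(a,u)\,\partial^\nu_{(b,v)}f_u(u\mid b,v)\,du .
$$
This is bounded by $L_1L_2$. It is jointly continuous by dominated convergence and the $L^1$-continuity of $\partial^\nu f_u$. ∎

*Proof of Lemma 4.1.*

**Smoothing operators.** Let $Z\in\mathbb R^{p_0}$ have a $C^\infty$ density supported in the centered ball of radius $\min(1,\tau)/(18s)$. Write $T_hf(x)=f(x+h)$. For a subspace $F\subset\mathbb R^{p_0}$ and a real $m\ge0$, define
$$
S_m^F=I-\mathbb E\,(I-T_{2^{-m}P_FZ})^{2s}.
$$
All these operators commute. By the binomial theorem, $S_m^Ff(x)$ is the integral of $f(x+h)$ against a signed measure. This measure has total variation at most $4^s$ and is supported in $\{\|h\|_2\le\tau/9\}$. Its Fourier transform is $\chi(2^{-m}P_F\zeta)$, where
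$$
\chi(\zeta)=\sum_{r=1}^{2s}(-1)^{r+1}\binom{2s}{r}\mathbb E\,e^{\mathrm ir\zeta^\top Z}
$$
is a Schwartz function with $\chi(0)=1$. Put $Q_l=S_l^{\mathbb R^{p_0}}$, $\Delta_0=Q_0$, and $\Delta_l=Q_l-Q_{l-1}$ for $l\ge1$.

**Construction.** Write $\Gamma=(\theta,\Lambda)$, where $\theta$ is the first column. Let $F_1$ be the span of $\theta$, let $F_2$ be the column space of $\Lambda$, and let $F=F_1+F_2$. For $0\le l\le J$, set
$$
(m_{l,1},m_{l,2})=\begin{cases}(J-l,\ J-l),&k=1,\\ \bigl(J-\tfrac34l,\ \tfrac32(J-l)\bigr),&k\ge2.\end{cases}
$$
Then
$$
\sum_{l=0}^J\bigl(2^{-s(l+m_{l,1})}+2^{-s(l+m_{l,2})}\bigr)\le CU_J,\qquad\sum_{l=0}^J\bigl(2^{l+km_{l,1}}+2^{kl+m_{l,2}}\bigr)\le CV_J.\tag{6}
$$
Indeed, for $k=1$ the summands do not depend on $l$. For $k\ge2$ all four series are geometric, since
$$
l+m_{l,1}=J+\tfrac l4,\qquad l+m_{l,2}=J+\tfrac{J-l}2,
$$
$$
l+km_{l,1}=kJ-(\tfrac{3k}4-1)l,\qquad kl+m_{l,2}=kJ-(k-\tfrac32)(J-l).
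$$

Define
$$
\Pi=S_0^{F^\perp},\qquad M_{l,j}=\Pi\,S_{m_{l,j}}^{F_j^\perp}\ \ (j=1,2),\qquad R_l=(I-M_{l,1})(I-M_{l,2}).
$$
Define $\Pi',M_{l,j}',R_l'$ in the same way from $\Gamma'$, and let
$$
\mathcal H=\sum_{l=0}^J\Delta_l\,(I-R_lR_l').\tag{7}
$$
Each summand expands into a bounded number of products of at most nine operators $S$. One factor in each product is $Q_l$ or $Q_{l-1}$, whose measure has a smooth density. Therefore $\mathcal Hf(x)=\int H(h)f(x+h)\,dh$ for a smooth $H$ supported in $\{\|h\|_2\le\tau\}$, and $\|H\|_1\le CJ$.

**Control of the norms.** In this paragraph, hats denote Fourier transforms. For bounded complex numbers, $|1-\prod_{j=1}^4(1-z_j)|\le C\sum_j|z_j|$. Thus
$$
|\widehat H|\le C\sum_{l=0}^J|\widehat\Delta_l|\sum_{j=1}^2\bigl(|\widehat M_{l,j}|+|\widehat M_{l,j}'|\bigr).
$$
For $l\ge1$ we have $|\widehat\Delta_l(\zeta)|\le C\min(2^{-l}\|\zeta\|_2,\,2^l/\|\zeta\|_2)$. The sum of these bounds over $l$ is bounded uniformly in $\zeta$, so $\|\widehat H\|_\infty\le C$.

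Next, decompose $\zeta=\zeta_1+\zeta_2+\zeta_3$ along the orthogonal subspaces $F_j$, $F\cap F_j^\perp$ and $F^\perp$. The decay of $\chi$ gives
$$
|\widehat\Delta_l\widehat M_{l,j}|(\zeta)\le C\bigl\{(1+2^{-l}\|\zeta_1\|_2)(1+2^{-m_{l,j}}\|\zeta_2\|_2)(1+\|\zeta_3\|_2)\bigr\}^{-p_0-1}.
$$
The first two subspaces have dimensions at most $(1,k)$ when $j=1$, and at most $(k,1)$ when $j=2$. The integral over $\zeta$ is therefore at most $C2^{l+km_{l,1}}$ or $C2^{kl+m_{l,2}}$, respectively. The same holds for $M'_{l,j}$. By (6), $\|\widehat H\|_1\le CV_J$. Fourier inversion and Plancherel's identity now give (4).

**Control of the bias.** By symmetry, take $\bar\Gamma=\Gamma$. Fix $v$ and let $f(x)=g(\theta^\top x,\Lambda^\top x,v)$. From (7),
$$
(I-\mathcal H)f=(I-Q_J)f+\sum_{l=0}^JR_l'\,\Delta_lR_lf .\tag{8}
$$
The operators $R_l'$ are uniformly bounded in the supremum norm. The derivatives of $f$ of order $s$ are bounded, so $\|(I-Q_J)f\|_\infty\le C2^{-sJ}$. In view of (6), it remains to prove
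$$
\|\Delta_lR_lf\|_\infty\le C2^{-sl}\bigl(2^{-sm_{l,1}}+2^{-sm_{l,2}}\bigr).\tag{9}
$$

Shifts in $F^\perp$ leave $f$ unchanged. Hence $\Pi f=f$, and by commutativity
$$
R_lf=(I-S_{m_{l,1}}^{F_1^\perp})(I-S_{m_{l,2}}^{F_2^\perp})f .
$$
For $l=0$, inequality (9) follows from $\|(I-S^{F_1^\perp}_{m_{0,1}})f\|_\infty\le C2^{-sm_{0,1}}$.

For $l\ge1$, write $\Delta_l=(I-Q_{l-1})-(I-Q_l)$. Then $\Delta_lR_lf$ is a difference of two averages of functions
$$
(I-T_h)^{2s}(I-T_{h_1})^{2s}(I-T_{h_2})^{2s}f,\qquad\|h\|_2\le2^{1-l},\quad h_j\in F_j^\perp,\quad\|h_j\|_2\le2^{-m_{l,j}} .\tag{10}
$$
Let $T^a$ and $T^b$ denote shifts of the arguments $a$ and $b$ of $g$. Since $\theta^\top h_1=0$ and $\Lambda^\top h_2=0$, the shifts $T_{h_1}$ and $T_{h_2}$ act on $g$ as $T^b_{\Lambda^\top h_1}$ and $T^a_{\theta^\top h_2}$. The operator $I-T_h$ acts as
$$
(I-T^a_{\theta^\top h})+T^a_{\theta^\top h}(I-T^b_{\Lambda^\top h}).
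$$
Every term in the binomial expansion of its $2s$-th power contains $(I-T^a_{\theta^\top h})^s$ or $(I-T^b_{\Lambda^\top h})^s$. In the first case, pair that factor with $(I-T^b_{\Lambda^\top h_1})^s$. In the second, pair it with $(I-T^a_{\theta^\top h_2})^s$. Writing differences as iterated integrals of derivatives gives, for $g\in\mathcal G$,
$$
\|(I-T^a_{a'})^s(I-T^b_{b'})^sg\|_\infty\le L|a'|^s\|b'\|_1^s .
$$
All other factors are bounded in the supremum norm. Thus (10) is bounded by $C\|h\|_2^s(\|h_1\|_2^s+\|h_2\|_2^s)$. This proves (9), and hence (5). ∎

## B Proof of Theorem 4.1

Throughout, $n$ is large. Choose
$$
J=\Bigl\lceil\frac{\log_2n}{2s+1}\Bigr\rceil\ \text{ if }k=1,\qquad J=\Bigl\lceil\frac{\log_2(n/\log n)}{2s+k}\Bigr\rceil\ \text{ if }k\ge2.\tag{11}
$$
Then $U_J\asymp\sqrt{V_J\log n/n}\asymp r_n$. Let $D_B$ be defined as $\widehat D_B$, with $v_i$ in place of $\hat v_i$.

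We use three published facts. For a separable class $\mathcal F$ with envelope $\bar f$, write $W=\sup_{f\in\mathcal F}|n^{-1}\sum_if(X_i)-\mathbb Ef(X_1)|$, where the $X_i$ are i.i.d.

1. On a bounded convex subset of $\mathbb R^m$ with nonempty interior, the functions whose derivatives up to order $s$ are bounded by one have $\varepsilon$-entropy at most $C\varepsilon^{-m/s}$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1).
2. $\mathbb EW\le Cn^{-1/2}\|\bar f\|_{L^2}\int_0^1\{1+\log N_{[\,]}(\varepsilon\|\bar f\|_{L^2},\mathcal F,L^2)\}^{1/2}d\varepsilon$, where $N_{[\,]}$ is the bracketing number (ibid., Theorem 2.14.2).
3. With probability at least $1-e^{-x}$, $W\le2\mathbb EW+C\|\bar f\|_{L^2}\sqrt{x/n}+C\|\bar f\|_\infty x/n$ (Bousquet, 2002).

**Lemma B.1.** *Let $\mathcal L$ have overlap. Let $\Gamma,\Gamma'$ be nonrandom $(p+1)\times(k+1)$ matrices with columns in $\mathcal L$ and Frobenius norm at most $p+1$. For every $A'>0$ there is a constant $C$ such that, with probability at least $1-n^{-A'}$, some $\omega\in\mathbb R^n$ satisfies*
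$$
\max_{\bar\Gamma\in\{\Gamma,\Gamma'\}}\sup_{g\in\mathcal G}|D_{\bar\Gamma}(\omega,g)|\le Cr_n,\qquad\|\omega\|_2^2\le CV_J/n,\qquad\|\omega\|_1\le C\log n .
$$

*Proof.* Identify $\mathcal L$ isometrically with $\mathbb R^{p_0}$ and take $H$ from Lemma 4.1. Put $t_i=P_{\mathcal L}\xi_i$ for $0\le i\le n$, so that $\bar\Gamma^\top\xi_i=\bar\Gamma^\top t_i$. With $f_t(\cdot\mid v)$ the conditional density of $t_i$, let
$$
\ell_i=\frac{H(t_i-t_0)}{f_t(t_i\mid v_i)},\qquad\omega_i=\frac{\ell_i}n,
$$
where $\ell_i=0$ if $\|t_i-t_0\|_2>\tau$. Overlap and (4) give $\mathbb E|\ell_i|\le CJ$, $|\ell_i|\le CV_J$ and $\mathbb E\ell_i^2\le CV_J$.

By Bernstein's inequality, the average of i.i.d. variables $X_i\in[0,K]$ is at most $2\mathbb EX_1+CKx/n$ with probability at least $1-e^{-x}$. Apply this to $|\ell_i|$ and $\ell_i^2$ with $x=(A'+1)\log n$. Since $V_J\log n/n\to0$, the two norm bounds follow.

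Next, $D_{\bar\Gamma}(\omega,g)$ is the average of the i.i.d. variables
$$
\ell_i\,g(\bar\Gamma^\top t_i,v_i)-g(\bar\Gamma^\top t_0,v_i).\tag{12}
$$
Conditioning on $v_i$ and using (5) bounds their mean by $CU_J$ in absolute value.

As $g$ ranges over $\mathcal G$, the functions (12) have envelope $\bar f=L(|\ell_i|+1)$. They involve $g$ only on the convex set
$$
\{z:\|z-\bar\Gamma^\top t_0\|_2\le(p+1)\tau\}\times[-C_0,C_0]\subset\mathbb R^{k+2}.
$$
Changing $g$ by at most $\varepsilon L$ on this set changes (12) by at most $\varepsilon\bar f$. By Fact 1, the bracketing entropy in Fact 2 is at most $C\varepsilon^{-(k+2)/s}$. Its square root is integrable because $2s>k+2$. Facts 2 and 3 therefore give
$$
\sup_{g\in\mathcal G}|D_{\bar\Gamma}(\omega,g)|\le C\bigl(U_J+\sqrt{V_J\log n/n}+V_J\log n/n\bigr)\le Cr_n
$$
with probability at least $1-n^{-A'-1}$. A union bound over the four events completes the proof. ∎

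**Control of the first stage.** Let $E_1$ be the event on which
$$
\max_{0\le i\le n}\|\xi_i\|_2\le C\sqrt{\log n},\qquad\|\hat\gamma-\gamma\|_2+\Bigl|\frac1n\sum_{i=1}^ng^*(B^{*\top}\xi_0,v_i)-\phi^*(d,w)\Bigr|\le C\sqrt{\frac{\log n}n}.
$$
For a large enough $C$, we have $\mathbb P(E_1^c)\le n^{-A}/2$. This follows from the sub-Gaussian tails, Bernstein's inequality for $n^{-1}\sum_iw_iw_i^\top$ and $n^{-1}\sum_iw_iv_i$, and Hoeffding's inequality. In case (M), $\widehat{\mathcal S}=\mathcal S$ on $E_1$.

The members of $\mathcal G$ are uniformly Lipschitz, and $\max_i|\hat v_i-v_i|\le C\log n/\sqrt n$ on $E_1$. Hence on $E_1$, for all $\omega$ and all $B,\Gamma$ with $\|B-\Gamma\|_F\le3(p+1)\log n/\sqrt n$,
$$
\sup_{g\in\mathcal G}|\widehat D_B(\omega,g)-D_\Gamma(\omega,g)|\le\frac{C(\log n)^{3/2}}{\sqrt n}(1+\|\omega\|_1)\le\frac{\delta_n}2(1+\|\omega\|_1).\tag{13}
$$

Round the entries of $B^*$ toward zero to obtain a nonrandom $B^\circ\in\mathcal B_n$. Then $\|B^\circ-B^*\|_F\le(p+1)/n$. We claim that $B^\circ\in\widehat{\mathcal B}$ on $E_0\cap E_1$. In case (M), this holds because rounding preserves the zero rows indexed by $\mathcal V$. In case (P), it follows from $\|B^*\|_F\le p+1$ and
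$$
\|(I-\widehat P)B^\circ\|_F\le\|B^\circ-B^*\|_F+\|(P_{\mathcal L}-\widehat P)B^*\|_F .
$$

**Control of the estimation error.** Given $\xi_1,\dots,\xi_n$, all the weights in (3) are fixed and the $\epsilon_i$ are independent and sub-Gaussian. By the choice of $\lambda_n$, the event
$$
E_2=\Bigl\{\Bigl|\sum_i\omega_i^{B^\circ,B}\epsilon_i\Bigr|\le\lambda_n\|\omega^{B^\circ,B}\|_2\ \text{ for all }B\in\mathcal B_n\Bigr\}
$$
has probability at least $1-\alpha$. The union bound runs over all of $\mathcal B_n$, so $\widehat{\mathcal B}$ may depend on the outcomes.

For $\omega=\omega^{B^\circ,B}$,
$$
\widehat T_{B^\circ,B}-\phi^*=\sum_i\omega_i\epsilon_i+D_{B^*}(\omega,g^*)+\Bigl\{\frac1n\sum_ig^*(B^{*\top}\xi_0,v_i)-\phi^*\Bigr\}.
$$
On $E_1$, the last term is at most $\delta_n/2$ in absolute value. On $E_1\cap E_2$, (3) and (13) therefore give $|\widehat T_{B^\circ,B}-\phi^*|\le\rho_{B^\circ,B}$ for every $B\in\mathcal B_n$. By the symmetry of $\widehat T$, on $E_0\cap E_1\cap E_2$,
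$$
\phi^*-\widehat\rho\le\min_{B\in\widehat{\mathcal B}}\widehat T_{B,B^\circ}\le\widehat\phi\le\max_{B'\in\widehat{\mathcal B}}\widehat T_{B^\circ,B'}\le\phi^*+\widehat\rho .
$$

**Control of the radius.** Apply Lemma B.1 to $(P_{\mathcal L}B,P_{\mathcal L}B')$ for every $B,B'\in\mathcal B_n$ and every subspace $\mathcal L$ named in Condition 4.2. There are at most $p(2n+1)^{2(p+1)(k+1)}$ such triples. For a large enough $A'$, all the conclusions hold on an event $E_3$ of probability at least $1-n^{-A}/2$.

Work on $E_0\cap E_1\cap E_3$ and take $B,B'\in\widehat{\mathcal B}$. In case (M), each of the two matrices has zero rows on more than half of $\mathcal S$. They therefore share a zero row $j\in\mathcal S$, and both are fixed by the projection onto $\mathcal L=\mathcal L_j$. In case (P),
$$
\|B-P_{\mathcal L}B\|_F\le\|(I-\widehat P)B\|_F+\|(\widehat P-P_{\mathcal L})B\|_F\le3(p+1)\log n/\sqrt n,
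$$
and likewise for $B'$.

In either case, insert the weights of Lemma B.1 into (3) and use (13). Since $\alpha\ge n^{-A}$ implies $\lambda_n\le C\sqrt{\log n}$,
$$
\rho_{B,B'}\le C\bigl(r_n+\sqrt{V_J\log n/n}+\delta_n\log n\bigr)\le Cr_n .
$$
The conclusion of the theorem thus holds on $E_0\cap E_1\cap E_2\cap E_3$, and $\mathbb P(E_1^c\cup E_2^c\cup E_3^c)\le\alpha+n^{-A}$. ∎

### B.1 Proof of Corollary 4.1

The set $\mathcal E$ is bounded, so $|\mathcal E_n|\le Cn^{(p+1)/2}$. Apply the preceding proof at each point of $\mathcal E_n$ with $A=p+2$. Take a union bound, counting the common event $E_0^c$ once. Every point of $\mathcal E$ is within $n^{-1/2}$ of $\mathcal E_n$, and $\phi^*$ is Lipschitz. The extension to $\mathcal E$ therefore adds at most $Cn^{-1/2}\le\delta_n$ to the error. The statement on the CATE follows from the triangle inequality. ∎

## C Proof of Theorem 4.2

Take $J$ as in (11), $N=\lfloor2^{J/4}\rfloor$ and $\mathcal T=\{1/N,2/N,\dots,1\}$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Let $\varepsilon>0$ be a small constant. Constants $C$ below do not depend on $\varepsilon$.

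Relabel the coordinates so that $\mathcal I=\{1,\dots,|\mathcal I|\}$, and let $e_j$ be the standard basis of $\mathbb R^p$. In each model below, $a$ and $b$ denote the indices *minus their values at $\xi_0$*. This translation does not affect smoothness.

Potential outcomes are generated by comparing $q$ with an independent uniform variable on $[0,1]$. The rows of $\kappa$ and $\eta$ outside $\mathcal I$ will be zero, so the majority rule holds. The model $P_0$ has $q\equiv1/2$, a confounder independent of $\xi_i$, and the matrix $B^*$ below with $t=0$. For $t\in\mathcal T$ we construct $P_t\in\mathcal P$ with regression function $1/2+f_t$.

**Construction for $k=1$.** Take $\beta=1$, $\kappa=te_1$ and $\eta=e_1$. Neither $\mathcal V$ nor the column space of $B^*$ depends on $t$. Let $\mathcal J$ be the set of integers in $[3J/4,J]$, and put
$$
q(a,u)=\frac12+\varepsilon\sum_{j\in\mathcal J}2^{-sj}\psi(2^ja)\mathbf 1(j\le u<j+1),\qquad\pi_j(b)=\varepsilon2^{-s(J-j)}\psi(2^{J-j}b).
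$$
Let $f_u(\cdot\mid b,v)$ equal $\pi_j(b)$ on $[j,j+1)$ for $j\in\mathcal J$, equal $1-\sum_j\pi_j(b)$ on $[-1,0)$, and vanish elsewhere. This is a density because $\sum_j\pi_j\le2\varepsilon$.

For $1\le r\le s$, we have $|\partial_a^rq|\le\varepsilon\|\psi^{(r)}\|_\infty$. The derivative $\pi_j^{(r)}(b)$ vanishes unless $2^{j-J-1}<|b|<2^{j-J}$, and these sets are disjoint. Hence $\int|\partial_b^rf_u|\,du\le2\varepsilon\|\psi^{(r)}\|_\infty$. So $P_t\in\mathcal P$ for small $\varepsilon$, and
$$
f_t=\varepsilon^22^{-sJ}\sum_{j\in\mathcal J}\psi(2^ja)\,\psi(2^{J-j}b).
$$
At $(d,w)$ this equals $\bar r_n=\varepsilon^2|\mathcal J|2^{-sJ}\asymp r_n$. At $(d',w)$ it is zero for large $n$.

The density of $(a,b)$ is bounded uniformly in $t$. The supports of the terms $j$ and $j'$ meet in a rectangle of area at most $4\cdot2^{-J-|j-j'|}$. Therefore
$$
\mathbb Ef_t^2\le C\varepsilon^4J2^{-(2s+1)J}.
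$$
Moreover, $f_t$ is bounded by $J2^{-sJ}$ and supported in the strip $|a|\le2^{-3J/4}$. For $t\ne t'$, the two strips in the plane of $(d_i,w_{i,1})$ meet in area $4\cdot2^{-3J/2}/|t-t'|\le4\cdot2^{-5J/4}$. Since $n2^{-(2s+1)J}\le1$, we obtain
$$
n\,\mathbb Ef_t^2\le C\varepsilon^4J,\qquad0\le n\,\mathbb Ef_tf_{t'}\le CJ^22^{-J/4}\quad(t\ne t').\tag{14}
$$

**Construction for $k\ge2$.** Take $\beta=1$, $\kappa=0$ and $\eta=(e_1+te_{k+1},e_2,\dots,e_k)$. Put
$$
q(a,u)=\frac12+\varepsilon\,\psi\Bigl(\frac a{|d-d'|}\Bigr)\mathbf 1(0\le u<1),\qquad\pi(b)=\varepsilon2^{-sJ}\prod_{r=1}^k\psi(2^Jb_r).
$$
Let $f_u$ equal $\pi(b)$ on $[0,1)$ and $1-\pi(b)$ on $[-1,0)$. Again $P_t\in\mathcal P$ for small $\varepsilon$. The function $f_t$ equals $\bar r_n=\varepsilon^22^{-sJ}\asymp r_n$ at $(d,w)$, is bounded by this value, and vanishes at $(d',w)$.

Its support has probability at most $C2^{-kJ}$. For $t\ne t'$, the two supports meet in a set of probability at most $C2^{-(k+1)J}/|t-t'|$. Since $n2^{-(2s+k)J}\le\log n\le CJ$, the bounds (14) hold in this case too.

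**Control of the likelihood ratio.** Let $\bar P$ be the average over $t\in\mathcal T$ of the laws of the sample under $P_t$. The likelihood ratio of one observation under $P_t$ with respect to $P_0$ is $1+2(2y_i-1)f_t(\xi_i)$. By (14),
$$
1+\chi^2(\bar P,P_0)=\frac1{N^2}\sum_{t,t'\in\mathcal T}(1+4\mathbb Ef_tf_{t'})^n\le\frac{e^{C\varepsilon^4J}}N+\exp\bigl(CJ^22^{-J/4}\bigr).
$$
Choose $\varepsilon$ with $C\varepsilon^4<(\log2)/4$. The right side then tends to one, so the total variation distance between $\bar P$ and $P_0$ tends to zero.

**Conclusion.** The target equals some $\vartheta_0$ under $P_0$, and $\vartheta_0+\bar r_n$ under every $P_t$. Choose $c>0$ with $\bar r_n\ge2cr_n$ for large $n$.

For (a), every estimator satisfies
$$
P_0(|\tilde\vartheta-\vartheta_0|\ge cr_n)+\bar P(|\tilde\vartheta-\vartheta_0-\bar r_n|\ge cr_n)\ge1-o(1).
$$

For (b), the interval contains $\vartheta_0+\bar r_n$ with probability at least $1-\alpha-o(1)$ under $\bar P$, and hence under $P_0$. It therefore contains both $\vartheta_0$ and $\vartheta_0+\bar r_n$ with $P_0$-probability at least $1-2\alpha-o(1)$.

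For (c), uniform normality gives $\bar P(\tilde\vartheta\le\vartheta_0+\bar r_n)\to1/2$, so the same limit holds under $P_0$. If $P_0(\tilde\sigma\le Cr_n)\to1$, normality under $P_0$ would make this limit at least $\Phi(2c/C)>1/2$, a contradiction. ∎

### C.1 Proof of the claims in Remark 4.2

Appendix B uses derivatives of total order above $s$ only through Lemma 4.1. For $\mathcal G_0$, replace (7) by
$$
\mathcal H=Q_J\{I-(I-\Pi)(I-\Pi')\}.
$$
Then $(I-\mathcal H)f=(I-Q_J)f$ for both index matrices, so (5) holds with $U_J=2^{-sJ}$. Since $\dim F\le k+1$, the same Fourier bound gives (4) with $V_J=2^{(k+1)J}$. Taking $2^J\asymp(n/\log n)^{1/(2s+k+1)}$ in Appendix B proves the upper bound.

For the lower bound, take $k=1$, $\beta=1$, $\kappa=0$, $\eta=e_1$ and $h=n^{-1/(2s+2)}$. Let $q(a,u)=1/2+\varepsilon h^s\psi(a/h)\mathbf 1(0\le u<1)$. Let $f_u$ equal $\psi(b/h)$ on $[0,1)$ and $1-\psi(b/h)$ on $[-1,0)$. Then $g^*=1/2+\varepsilon h^s\psi(a/h)\psi(b/h)$ lies in $\mathcal G_0$ for small $\varepsilon$.

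This model differs from $P_0$ by $\varepsilon h^s$ in $\phi^*(d,w)$. The $\chi^2$-divergence between the two laws of the sample is at most $e^{C\varepsilon^2}-1$. For small $\varepsilon$, their total variation distance is therefore at most $1/2$. Every estimator then has error at least $\varepsilon h^s/2$ with probability at least $1/4$ under one of the two models. ∎
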